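\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\VaR}{\operatorname{VaR}}
\newcommand{\ES}{\operatorname{ES}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\renewcommand{\phi}{\varphi}

\title{Dynamic Monetary Utility Functions applied to Independent Risks:\\ the Best Accuracy Attainable in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computation of recursively defined values, such as the multi-period Cost-of-Capital value based on Value-at-Risk, for $n$ independent contracts over $T$ periods. The state space is exponential in $n$, and the general error bounds are exponential in $T$. We prove that an explicit Gaussian formula is within $CTb$ of the true value, where $b$ is the size of a single contract and $C$ depends only on the one-period valuation. No Markov property, densities or lower bounds on variances are needed. For finite-state contracts, Least Squares Monte Carlo (LSM) with an additive basis and polynomially many simulations has error at most $CT^{3/2}b$, again for every $n$. The order $Tb$ is the limit of efficient computation, since accuracy $cTb$ is NP-hard. For Value-at-Risk this remains true for highly diversified portfolios. For expected shortfall, such portfolios can be valued to accuracy $\varepsilon$, down to exponentially small $\varepsilon$, at a cost polynomial in $n$, $T$ and $1/\varepsilon$.
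\end{abstract}

{\bf keywords:} multi-period valuation, Value-at-Risk, curse of dimensionality, least-squares regression, normal approximation

\section{Introduction}

A time-consistent value of a cash flow is obtained by applying a one-period valuation repeatedly, backwards in time (see e.g.\ \cite{CK}). The main example in insurance is Cost-of-Capital valuation (\cite{Moehr}, \cite{ELL}), where each step involves a capital requirement given by Value-at-Risk or expected shortfall. Since this year's capital requirement depends on next year's value, such values are hard to compute.

To state the problem, let $(L_t)_{t=1}^T$ be a liability cash flow adapted to a filtration $(\calF_t)_{t=0}^T$. We want to compute $V_0$, where
\begin{align}
V_t=\phi_t(L_{t+1}+V_{t+1}),\qquad V_T=0,\label{eq:rec}
\end{align}
and $\phi_t$ applies a mapping $\phi$ to the conditional law given $\calF_t$. Direct computation has a cost exponential in the dimension of the state, and nested simulation has a cost exponential in $T$. Multilevel methods for repeatedly nested expectations (\cite{SW}, \cite{SHK}) improve the dependence on the accuracy $\varepsilon$. However, they require Lipschitz nonlinearities, and bounds such as $\varepsilon^{-2}\log(1/\varepsilon)^{2T-2}$ in \cite{SHK} are still exponential in $T$.

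Engsner \cite{Engsner} proved that the LSM algorithm of \cite{LS} is consistent for \eqref{eq:rec}, without a rate. His bound on error propagation contains the factor $K^T$, where $K$ is the Lipschitz constant of $\phi$ (Remark 3 in \cite{Engsner}), and Value-at-Risk has no finite $K$. Yet in his experiments the one-step errors hardly changed when more independent risks were added, although the basis grew only linearly with the dimension (Section 4.3 in \cite{Engsner}). This raises the question of whether independence removes the curse of dimensionality from \eqref{eq:rec}, and if so, at what accuracy.

We answer this question. Measured in units of one contract, an error of order $T$ is attainable in polynomial time for any number of contracts (Theorem \ref{thm:main}). A sufficiently small multiple of $T$ is not attainable unless $\mathrm{P}=\mathrm{NP}$ (Theorem \ref{thm:hard}). The algorithm of \cite{Engsner}, with an additive basis, comes within a factor of order $\sqrt T$ of this limit (Theorem \ref{thm:lsm}). Diversification removes the limit for expected shortfall (Theorem \ref{thm:es}), but not for Value-at-Risk.

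The closest earlier work is that of Engler and Lindskog \cite{EL}. The formula in Theorem \ref{thm:main} is the value of a Gaussian cash flow, found in \cite{ELL}. It is shown in \cite{EL} to be the large-portfolio limit for fixed $T$, assuming conditional weak convergence and uniform integrability. That result allows dependence but has no rate, and for $n$ similar contracts it gives the error $o(\sqrt n)$. Our bound is non-asymptotic, free of $n$ and sharp in $T$. Among the ideas we borrow, additive approximations are familiar from weakly coupled dynamic programs \cite{AM}. Lemma \ref{lem:W} combines the classical Carleson embedding and Khasminskii arguments with the method of mixtures \cite{RS}. Shifting the level of Value-at-Risk in place of a Lipschitz bound is taken from Theorem 2 in \cite{Engsner}. The algorithm in Theorem \ref{thm:es} is a multilevel Picard scheme in the spirit of \cite{Giles} and \cite{EHJK}.

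Section \ref{sec:setup} defines the portfolios, mappings and approximations. Section \ref{sec:approx} gives the error bounds for the formula, including a version with a systematic factor. Section \ref{sec:alg} treats algorithms and hardness. All proofs follow the conclusion.

\section{Mathematical setup}\label{sec:setup}

Let $S^i=(S^i_t)_{t=0}^T$, $i=1,\dots,n$, be independent processes with values in Polish spaces and constant initial values. Let $(\calF^i_t)$ be their natural filtrations, and put $\calF_t=\bigvee_i\calF^i_t$, $\E_t=\E[\,\cdot\mid\calF_t]$ and $S_t=(S^1_t,\dots,S^n_t)$. Contract $i$ pays $L_{t,i}\in L^2(\calF^i_t)$ at time $t$. We write $L_t=\sum_iL_{t,i}$, $X_i=\sum_tL_{t,i}$, $X=\sum_iX_i$ and
\begin{gather*}
\xi_{t,i}=\E_tX_i-\E_{t-1}X_i,\qquad v_{t,i}=\E_{t-1}\xi_{t,i}^2,\\
\Delta_t=\sum_i\xi_{t,i},\qquad \sigma_t^2=\sum_iv_{t,i},\qquad \bar\sigma_t^2=\E\sigma_t^2 .
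\end{gather*}
Thus $\Delta_t$ is the change in the best estimate of $X$ during period $t$.

\begin{definition}
The contracts have size at most $b$ if, for all $i$, $s$ and $t$,
\begin{align}
\E_s\sum_{r>s}v_{r,i}\le b^2,\qquad \E_{t-1}|\xi_{t,i}|^3\le b\,v_{t,i}.\label{eq:size}
\end{align}
\end{definition}

The first expression equals $\Var(X_i\mid\calF_s)$. In particular, \eqref{eq:size} holds whenever $|X_i|\le b/2$, whatever the dynamics of the contract.

We count losses as positive. For $\alpha\in(0,1)$, Value-at-Risk is the quantile $q_\alpha(Y)=\min\{y:\P(Y\le y)\ge\alpha\}$, and expected shortfall is $\ES_\alpha(Y)=(1-\alpha)^{-1}\int_\alpha^1q_u(Y)\,du$. For $\beta\in[0,1]$ let
\begin{gather*}
\Psi(r,Y)=r-\beta\,\E(r-Y)^+=(1-\beta)r+\beta\,\E\min(r,Y),\\
\phi^{\VaR}_\alpha(Y)=\Psi(q_\alpha(Y),Y),\qquad \phi^{\ES}_\alpha(Y)=\Psi(\ES_\alpha(Y),Y).
\end{gather*}
For $\beta=1/(1+\eta)$ these are the Cost-of-Capital mappings with rate $\eta$. For $\beta=0$, \eqref{eq:rec} is the iterated risk measure itself. We will often use that
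\begin{align}
\Psi(r,Y)-\Psi(r',Y')\le(r-r')^++\E(Y-Y')^+.\label{eq:Psi}
\end{align}

\begin{definition}
A law-invariant mapping $\phi$ on integrable random variables is of Lipschitz type if $\phi(0)=0$, $\phi(Y+c)=\phi(Y)+c$ for constants $c$, and
\[
\phi(Y)-\phi(Y')\le K\,\E(Y-Y')^+\quad\text{for all }Y,Y'.
\]
We call $\phi$ admissible if it is of Lipschitz type or equals $\phi^{\VaR}_\alpha$.
\end{definition}

The Lipschitz type includes the spectral mappings of \cite{Engsner}, and $\phi^{\ES}_\alpha$ with $K=1+1/(1-\alpha)$. Every admissible mapping is monotone and translation invariant.

Throughout, $Z$ is standard normal with distribution function $\Phi$, and $z=\Phi^{-1}(\alpha)$. The letter $C$ denotes a constant that may change from line to line. It depends only on $K$ or, for $\phi^{\VaR}_\alpha$, only on $\alpha$. In the latter case it is bounded for $\alpha$ in compact subsets of $(0,1)$. For instance,
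\begin{align}
|\phi(\sigma Z)-\phi(\sigma'Z)|\le C|\sigma-\sigma'|,\qquad\sigma,\sigma'\ge0.\label{eq:lipsigma}
\end{align}

\subsection{The approximation framework}

The Gaussian approximation of $V_t$ is
\begin{align}
G_t=\E_t\sum_{r>t}L_r+\sum_{r>t}\phi\big((\E_t\sigma_r^2)^{1/2}Z\big),\label{eq:G}
\end{align}
where $\phi$ acts on $Z$ only. For the Cost-of-Capital mappings, $G_0=\E X+\kappa\sum_t\bar\sigma_t$ with $\kappa=\phi(Z)$. For algorithms we need a finite description of the model.

\begin{definition}
A portfolio is finite if each $S^i$ is a finite-state Markov chain, $L_{t,i}=g_{t,i}(S^i_t)$, and $\sum_t|L_{t,i}|\le1$ for all $i$. As an input to an algorithm, it is given by the rational transition matrices and payments of each contract in each period.
\end{definition}

The last condition fixes the monetary unit and gives \eqref{eq:size} with $b=2$. Although $S_t$ can take exponentially many values, $G_t$ is computed contract by contract in polynomial time.

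For a finite portfolio, let $\calB_t$ be the space of additive functions $c+\sum_iu_i(S^i_t)$, and let $P_{\calB_t}$ be the $L^2$ projection onto it. Its dimension is at most the sum of the numbers of states of the contracts. The LSM algorithm starts from $\widehat V_T=0$ and does the following for $t=T-1,\dots,0$.
\begin{enumerate}
\item Draw $M$ independent states from the law of $S_t$, and $k$ independent successors of each state.
\item For each of the $M$ states, apply $\phi$ to the empirical law of the $k$ values of $L_{t+1}+\widehat V_{t+1}$.
\item Let $\widehat V_t\in\calB_t$ be an ordinary least-squares fit to these $M$ responses.
\end{enumerate}
For $\phi^{\VaR}_\alpha$ this is Algorithm 1 in \cite{Engsner}, whose two regressions merge into one by linearity.

\section{Approximation results}\label{sec:approx}

In a single period, the Berry--Esseen theorem gives $\phi_{t-1}(\Delta_t)=\phi(\sigma_tZ)+O(b)$. The difficulty is that $\sigma_t$ is random. Its fluctuations enter all earlier steps of the recursion, which can give full weight to events whose probability is exponentially small in $T$. Moreover, a quantile can be moved by a perturbation that is small on average but concentrated near that quantile. The two lemmas below deal with these two problems.

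\subsection{General approximation results}

\begin{definition}
Let $\calA_1,\dots,\calA_n$ be independent $\sigma$-fields. A mild density is a finite convex combination of products $w_1\cdots w_n$, where each $w_i$ is $\calA_i$-measurable, has mean one and takes values in $[1/2,2]$.
\end{definition}

The first lemma bounds the fluctuations of all the variances by a single martingale whose steps are mild.

\begin{lemma}\label{lem:W}
Assume \eqref{eq:size} with $b=1$. There is a bounded martingale $W_t\ge1$ with
\[
W_0\le e^T,\qquad\sum_{t=1}^T(\sigma_t-\bar\sigma_t)^2\le384(\log W_T+2T),
\]
such that, conditionally on $\calF_t$, the ratio $W_{t+1}/W_t$ is a mild density with respect to $\calF^1_{t+1},\dots,\calF^n_{t+1}$.
\end{lemma}

The second lemma says that the logarithm of a mild density is a harmless perturbation, even for Value-at-Risk. From now on $\Lambda=192$.

\begin{lemma}\label{lem:one}
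Let $\phi$ be admissible and let $W$ be a mild density. Let $\xi_i$ be centred and $\calA_i$-measurable with $\E|\xi_i|^3\le\E\xi_i^2<\infty$. Put $\Delta=\sum_i\xi_i$ and $\sigma^2=\E\Delta^2$. Then
\[
\phi(\Delta+\Lambda\log W)\le\phi(\sigma Z)+C,\qquad \phi(\Delta-\Lambda\log W)\ge\phi(\sigma Z)-C.
\]
\end{lemma}

Together the lemmas give the main approximation result.

\begin{theorem}\label{thm:main}
Let $\phi$ be admissible and let the contracts have size at most $b$. Then, for all $n$, $T$ and $t$,
\[
|V_t-G_t|\le C(T-t)\,b\quad\text{almost surely}.
\]
\end{theorem}

\begin{remark}
Relative to a margin $\kappa\sum_t\bar\sigma_t$ with $\kappa\neq0$, the error is of the order of $b$ divided by the average of the $\bar\sigma_t$. For $n$ comparable contracts with risk spread evenly over time, this is $\sqrt{T/n}$. The order $Tb$ is attained. If contract $t$ pays $1$ at time $t$ with probability $\pi<1-\alpha$, then $\phi^{\VaR}_\alpha$ gives $V_0=0$, while $G_0=T(\pi+\kappa\sqrt{\pi(1-\pi)})$.
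\end{remark}

The conditional bounds \eqref{eq:size} can be replaced by one unconditional moment.

\begin{corollary}\label{cor:mom}
For admissible $\phi$ there is a constant $C_0$ with the following property. If $\Vert X_i\Vert_p\le b$ for all $i$ and some $p\ge C_0T\log(2n)$, then $|V_0-G_0|\le CTb$.
\end{corollary}

\begin{remark}
This covers the sums of i.i.d.\ AR(1)-GARCH(1,1) processes in \cite{Engsner}. For fixed $T$, each $|X_i|$ is at most a constant times $\prod_t(1+|\epsilon_{t,i}|)$, where the $\epsilon_{t,i}$ are the normal innovations. Hence $\Vert X_i\Vert_p=O(p^{T/2})$, and the error is $O((\log n)^{T/2})$, against a margin of order $\sqrt n$.
\end{remark}

\subsection{Approximation results with a systematic factor}

In this subsection only, we enlarge $\calF_t$ by the natural filtration $\calG_t$ of a factor process. The factor has a constant initial value and is independent of the $S^i$. We assume that the total cash flow has the form
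\begin{align}
X=U_T+\sum_{t=1}^T\Delta_t,\qquad\Delta_t=\sum_i\xi_{t,i},\label{eq:factor}
\end{align}
where $U_T\in L^1(\calG_T)$, and $\xi_{t,i}$ is $\calG_t\vee\calF^i_t$-measurable with $|\xi_{t,i}|\le b$. Conditionally on $\calG_T$, each $(\xi_{t,i})_t$ is assumed to be a martingale difference sequence satisfying \eqref{eq:size}. An example is a centred death indicator multiplied by a bounded sum at risk that depends on the market. Put $\bar\sigma_t^2=\E[\Delta_t^2\mid\calG_t]$ and define
\[
U_t=\phi\big(U_{t+1}+\bar\sigma_{t+1}Z\mid\calG_t\big),
\]
with $Z$ independent of the factor. The states of the contracts do not appear in this recursion.

\begin{theorem}\label{thm:factor}
If $\phi$ is of Lipschitz type, then $|V_0-U_0|\le CTb$. For $\phi^{\VaR}_\alpha$, with superscripts showing the level, and for $0<\delta<\min(\alpha,1-\alpha)$,
\[
U_0^{\alpha-\delta}-CTb\log(1/\delta)\le V_0^\alpha\le U_0^{\alpha+\delta}+CTb\log(1/\delta).
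\]
\end{theorem}

\section{Algorithms and their limits}\label{sec:alg}

All portfolios in this section are finite, so errors are in units of one contract.

\subsection{The LSM algorithm}

Let $p_{\min}$ be the smallest nonzero value of $\P(S^i_t=s)$ over all $i$, $t$ and $s$. It refers to single contracts and not to the joint state. The norm below is taken conditionally on the simulated data.

\begin{theorem}\label{thm:lsm}
Let $\phi$ be admissible, $\delta\in(0,1)$, $k\ge n^2$ and $M\ge40n^4T^3/(\delta p_{\min}^2)$. With probability at least $1-\delta$,
\[
|\widehat V_0-V_0|\le CT^{3/2}\qquad\text{and}\qquad\max_t\big\Vert\widehat V_t-\phi_t(L_{t+1}+\widehat V_{t+1})\big\Vert_2\le C.
\]
\end{theorem}

The second bound says that the out-of-sample one-step errors do not grow as independent risks are added, which is the behaviour seen in \cite{Engsner}. The first replaces $K^T$ by $T^{3/2}$. Neither truncation nor continuity of quantiles is needed.

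\subsection{Hardness of better approximations}

Write $\sigma_*=\min_t\bar\sigma_t$. We call a finite portfolio \emph{$A$-diversified} if $\sigma_*\ge(2T)^A$.

\begin{theorem}\label{thm:hard}
Fix rational $\alpha\in(0,1)$ and $\beta\in[0,1]$. There is $c>0$ such that computing $V_0$ to within $cT$ is NP-hard in each of the following cases:
\begin{enumerate}
\item[(i)] $\phi=\phi^{\VaR}_\alpha$, for $A$-diversified portfolios, with any fixed integer $A\ge1$;
\item[(ii)] $\phi=\phi^{\ES}_\alpha$ with $\alpha\ge1/2$ and $\beta<1$, for general finite portfolios.
\end{enumerate}
\end{theorem}

Thus, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm improves on the guarantee of Theorem \ref{thm:main} by more than a constant factor.

\subsection{Higher accuracy using expected shortfall}

Part (i) has no counterpart for expected shortfall. In the next result an operation is an arithmetic operation, a square root, a comparison or a uniform random draw.

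\begin{theorem}\label{thm:es}
Let $\phi=\phi^{\ES}_\alpha$ and $\gamma\in(0,1]$. There are a constant $A=A(\alpha,\gamma)$ and a randomized algorithm with the following property. For every $A$-diversified portfolio and every $\varepsilon\in[e^{-\sigma_*^2/8},1]$, it computes $V_0$ with root mean-squared error at most $\varepsilon$. Its expected number of operations is at most $P\varepsilon^{-2-\gamma}$, where $P$ is polynomial in $n$, $T$ and the number of states per contract.
\end{theorem}

\section{Conclusion}

For independent contracts, the best worst-case accuracy attainable in polynomial time for the Cost-of-Capital value is of the order of one contract per period, provided that $\mathrm{P}\ne\mathrm{NP}$. The Gaussian formula attains this order, and additive LSM attains it up to a factor $\sqrt T$. In highly diversified portfolios the two regulatory risk measures behave differently: the barrier remains for Value-at-Risk and disappears for expected shortfall.

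We have not optimized the constants $C$ and $A$, and our proofs make them large. We do not know whether the exponent $3/2$ in Theorem \ref{thm:lsm} is sharp. The form \eqref{eq:factor} excludes the unhedged effect of past deaths on future market exposure, which is present in the unit-linked example of \cite{Engsner}.

\section{Proofs}

Let $\dist(Y,Y')$ be the minimum of $\E|Y-Y'|$ over all couplings. Let $\Delta$ be a sum of independent centred variables $\xi_i$, with variance $\sigma^2>0$ and $m_3=\sum_i\E|\xi_i|^3$. We use the Berry--Esseen bounds (\cite{Shevtsova}, \cite{Goldstein})
\begin{align}
\sup_x|\P(\Delta\le x)-\Phi(x/\sigma)|\le m_3/\sigma^3,\qquad\dist(\Delta,\sigma Z)\le m_3/\sigma^2.\label{eq:BE}
\end{align}
We also use that a sum $Y$ of independent variables with values in $[0,c]$ has $\Var Y\le c\,\E Y$. Since $|\sqrt Y-\sqrt{\E Y}|\sqrt{\E Y}\le|Y-\E Y|$, this gives
\begin{align}
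\E\big(\sqrt Y-\sqrt{\E Y}\big)^2\le c.\label{eq:sqrt}
\end{align}

\begin{proof}[Proof of Lemma \ref{lem:W}]
We first consider one contract and drop the index $i$. Fix $\theta\in[-1/4,1/4]^T$ and put $\Sigma=\sum_t\theta_tv_t$. We claim that
\begin{gather}
\log\E e^{\Sigma}\le\E\Sigma+24\sum_t\theta_t^2\,\E v_t,\label{eq:mgf}\\
e^{-1/4}\le\E_s\exp\Big(\sum_{t>s}\theta_tv_t\Big)\le4/3.\label{eq:khas}
\end{gather}
Let $g\ge0$ be adapted and $\lambda>0$. Applying \eqref{eq:size} at the first time at which $g$ exceeds $\lambda$ gives $\E\sum_t\I\{g_{t-1}>\lambda\}v_t\le\P(\max_tg_t>\lambda)$. Integrating over $\lambda$, we get $\E\sum_tg_{t-1}v_t\le\E\max_tg_t$. Let $p\ge2$, let $p'$ be its conjugate exponent and let $f\in L^{p'}$. Since $v_t$ is $\calF_{t-1}$-measurable, the inequalities of H\"older and Doob give
\begin{align*}
\E[f\Sigma]=\E\sum_t\theta_tv_t\E_{t-1}f
&\le\Big(\sum_t|\theta_t|^p\E v_t\Big)^{1/p}\Big(\E\max_t|\E_tf|^{p'}\Big)^{1/p'}\\
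&\le p\Big(\sum_t|\theta_t|^p\E v_t\Big)^{1/p}\Vert f\Vert_{p'}.
\end{align*}
Hence $\E|\Sigma|^p/p!\le e^p4^{2-p}\sum_t\theta_t^2\E v_t$. Now \eqref{eq:mgf} follows from $\log x\le x-1$ and $\sum_{p\ge2}e^p4^{2-p}<24$.

The lower bound in \eqref{eq:khas} is Jensen's inequality. For the upper bound, sum over the indices from the last to the first, using \eqref{eq:size} each time, to get
\[
\E_s\Big(\sum_{t>s}v_t\Big)^p\le p!\,\E_s\sum_{s<t_1\le\dots\le t_p}v_{t_1}\cdots v_{t_p}\le p!.
\]
The exponential series is therefore at most $\sum_{p\ge0}4^{-p}=4/3$.

We return to the portfolio. Put $a_t=\max(1,\bar\sigma_t)$ and $x_t=\sigma_t^2-\bar\sigma_t^2$, and define
\begin{align}
W_T=\sum_{j\in\mathbb Z^T:\ |j_t|\le a_t}\exp\sum_{t=1}^T\Big(\frac{j_tx_t}{4a_t}-3j_t^2\Big),\qquad W_t=\E_tW_T.\label{eq:Wdef}
\end{align}
The term $j=0$ gives $W_T\ge1$, and $W_T$ is bounded because $v_{t,i}\le1$. By independence and \eqref{eq:mgf} with $\theta_t=j_t/(4a_t)$, term $j$ has mean at most $\exp(-\frac32\sum_tj_t^2)$. Since $\sum_{m\in\mathbb Z}e^{-3m^2/2}<e$, we get $W_0\le e^T$.

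Next fix $t$ and put $y=|x_t|/a_t$ and $d=|\sigma_t-\bar\sigma_t|$. Then $d^2\le|x_t|$, and $d\le y$ if $\bar\sigma_t\ge1$. In all cases $d^2\le1+y^2$. Choose $j_t$ with the sign of $x_t$ and $|j_t|=\min(\lfloor y/24\rfloor,\lfloor a_t\rfloor)$. The $t$th summand in the exponent is then at least $|j_t|y/8$. If $|j_t|=\lfloor a_t\rfloor$, this is at least $|x_t|/16\ge d^2/16$. Otherwise it is at least
\[
(y/24-1)y/8\ge y^2/384-3/2\ge d^2/384-2.
\]
Keeping only this $j$ in \eqref{eq:Wdef} proves the stated inequality.

Finally, by independence, $W_t$ is a sum over $j$ of positive constants times $\prod_i\E_t\exp(\sum_r\theta_rv_{r,i})$. From time $t$ to time $t+1$, factor $i$ is multiplied by $h_i/\E_th_i$, where $h_i=\E_{t+1}\exp(\sum_{r>t+1}\theta_rv_{r,i})$. Here we used that $v_{r,i}$ is $\calF_t$-measurable for $r\le t+1$. This multiplier is $\calF^i_{t+1}$-measurable and has conditional mean one. It lies in $[1/2,2]$ by \eqref{eq:khas}, since $\frac43e^{1/4}<2$.
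\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:one}]
We have $\E(\log W)^+\le\E W=1$, and $\dist(\Delta,\sigma Z)\le1$ by \eqref{eq:BE}. This proves the lemma for the Lipschitz type. For $\phi^{\VaR}_\alpha$, by \eqref{eq:Psi}, it remains to prove the two bounds with $q_\alpha$ in place of $\phi$. We show that
\begin{align}
\P(\Delta+\Lambda\log W>\sigma z+C)<1-\alpha.\label{eq:tail}
\end{align}
This gives the upper bound. Applied to $-\Delta$ and $1-\alpha$, it gives the lower bound.

If $\sigma\le6/(1-\alpha)$, then \eqref{eq:tail} follows from Chebyshev's inequality and $\P(\Lambda\log W>s)\le e^{-s/\Lambda}$. Otherwise put $x=\sigma\Phi^{-1}(\alpha+3/\sigma)\le\sigma z+C$. By \eqref{eq:BE}, $\P(\Delta>x)\le1-\alpha-2/\sigma$.

Consider the probability measure with density $w_1\cdots w_n$, for one of the products in $W$. Under it the $\xi_i$ are still independent. Their variances are at least $\E\xi_i^2/2$, and their absolute central third moments are at most $16\E|\xi_i|^3$. By \eqref{eq:BE}, $\Delta$ then falls in any given interval of length one with probability at most $C/\sigma$. The same holds under the mixture $W$. Therefore
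\begin{align*}
\P(\Delta\le x,\ \Delta+\Lambda\log W>x+s)&\le e^{-s/\Lambda}\,\E\big[We^{(\Delta-x)/\Lambda}\I\{\Delta\le x\}\big]\\
&\le e^{-s/\Lambda}\frac C\sigma\sum_{m\ge0}e^{-m/\Lambda}.
\end{align*}
For a large enough absolute constant $s$ this is at most $1/\sigma$, and \eqref{eq:tail} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Conditioning on $\calF_t$ preserves independence and \eqref{eq:size}, so it suffices to treat $t=0$. The mapping $Y\mapsto\phi(bY)/b$ is admissible with the same constants, so we may take $b=1$.

Let $Y_t=\sum_{r\le t}L_r+V_t$, so that $Y_T=X$ and $Y_t=\phi_t(Y_{t+1})$. With $W$ from Lemma \ref{lem:W} and $d_t=|\sigma_t-\bar\sigma_t|$, put
\begin{align}
H_t=\Lambda(\log W_t+2T)-\frac12\sum_{r\le t}d_r^2.\label{eq:H}
\end{align}
Then $H_T\ge0$ and $H_0\le3\Lambda T$. As $d_{t+1}$ is $\calF_t$-measurable, Lemma \ref{lem:one} and \eqref{eq:lipsigma} give
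\begin{align*}
\phi_t(\Delta_{t+1}+H_{t+1}-H_t)&\le\phi(\bar\sigma_{t+1}Z)+C+Cd_{t+1}-d_{t+1}^2/2\\
&\le\phi(\bar\sigma_{t+1}Z)+C_1
\end{align*}
for a constant $C_1$. In the same way, $\phi_t(\Delta_{t+1}-H_{t+1}+H_t)\ge\phi(\bar\sigma_{t+1}Z)-C_1$. Hence the processes
\[
Y^\pm_t=\E_tX+\sum_{r>t}\phi(\bar\sigma_rZ)\pm\big(H_t+C_1(T-t)\big)
\]
satisfy $\phi_t(Y^+_{t+1})\le Y^+_t$, $\phi_t(Y^-_{t+1})\ge Y^-_t$ and $Y^-_T\le X\le Y^+_T$. Monotonicity and backward induction give $Y^-_0\le V_0\le Y^+_0$. Thus $|V_0-G_0|\le(3\Lambda+C_1)T$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mom}]
Let $X_i'$ be $X_i$ clipped to $[-e^2b,e^2b]$. Consider contracts that pay $X_i'$ at time $T$, with the same filtrations, and mark their quantities by a prime. They have size at most $2e^2b$, and $\Vert X-X'\Vert_2\le nbe^{2-p}$. By \eqref{eq:lipsigma} and orthogonality of martingale increments, $|G_0-G_0'|\le C\sqrt T\Vert X-X'\Vert_2$. For the Lipschitz type, $|V_0-V_0'|\le K^T\E|X-X'|$, and Theorem \ref{thm:main} gives the claim when $C_0$ is large.

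For Value-at-Risk, take $\delta=\min(\alpha,1-\alpha)/(2\sqrt n)$. For $D\ge0$, Markov's inequality and \eqref{eq:Psi} give
\[
\phi^{\VaR}_{u}(Y+D)\le\phi^{\VaR}_{u+\delta}(Y)+(1+1/\delta)\E D,\qquad u\in\{\alpha-\delta,\alpha\}.
\]
By backward induction, $V_0$ lies between the values of $X'$ at the levels $\alpha\pm\delta$, up to an error $(1+1/\delta)^T\E|X-X'|$. This error is at most $b$ when $C_0$ is large. Apply Theorem \ref{thm:main} at both levels. Since $\kappa=z-\beta(\alpha z+\Phi'(z))$ is locally Lipschitz in $\alpha$, the change of level alters $G_0'$ by at most $C\delta\sum_t\bar\sigma_t'\le C\delta\sqrt{nT}\,b\le CTb$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:factor}]
Take $b=1$. We use the following case of Theorem 1.1 in \cite{Zaitsev}. If $\Delta$ is a sum of independent centred variables bounded by one, with variance $\sigma^2$, then
\begin{align}
\P(\Delta>x+\ell)\le\P(\sigma Z>x)+c_1e^{-\ell/c_2}\qquad(x\in\mathbb R,\ \ell>0),\label{eq:zai}
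\end{align}
where $c_1$ and $c_2$ are absolute constants.

Let $\sigma_t^2=\E[\Delta_t^2\mid\calF_{t-1}\vee\calG_t]$. Define $W$ by \eqref{eq:Wdef} and $H$ by \eqref{eq:H}. Lemma \ref{lem:W}, applied conditionally on $\calG_T$, gives $H_T\ge0$ and $H_0\le3\Lambda T$. Fix $t$ and put
\[
Y=U_{t+1}+\Delta_{t+1}+H_{t+1}-H_t,\qquad Y'=U_{t+1}+\bar\sigma_{t+1}Z.
\]
Conditionally on $\calF_t\vee\calG_{t+1}$, the variables $U_{t+1}$, $\sigma_{t+1}$ and $\bar\sigma_{t+1}$ are fixed, and \eqref{eq:BE} and \eqref{eq:zai} apply to $\Delta_{t+1}$. Moreover,
\[
\sigma_{t+1}Z-d_{t+1}^2/2\le\bar\sigma_{t+1}Z+Z^2/2,\qquad\E_t[W_{t+1}/W_t]=1.
\]
Hence $\E_t(Y-Y')^+\le\Lambda+3/2$ under a suitable coupling. Also, for all $x$,
\[
\P(Y>x+3\ell\mid\calF_t)\le\P(Y'>x\mid\calF_t)+c_1e^{-\ell/c_2}+\P(Z^2>2\ell)+e^{-\ell/\Lambda}.
\]
The law of $Y'$ given $\calF_t$ equals its law given $\calG_t$. For the Lipschitz type we therefore get $\phi_t(Y)\le U_t+C$.

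For Value-at-Risk, use $U=U^{\alpha+\delta}$ and take $\ell=C\log(1/\delta)$, so that the last three terms sum to less than $\delta$. Then the conditional quantiles satisfy $q_\alpha(Y)\le q_{\alpha+\delta}(Y')+3\ell$. By \eqref{eq:Psi}, $\phi_t(Y)\le U_t+C\log(1/\delta)$.

In both cases, call the additive constant $C_2$. The process $U_t+\sum_{r\le t}\Delta_r+H_t+C_2(T-t)$ can then play the role of $Y^+$ in the proof of Theorem \ref{thm:main}, which gives the upper bounds. For the lower bounds, apply the same two estimates to $-U_{t+1}$ and $-\Delta_{t+1}$, with $U=U^{\alpha-\delta}$ in the Value-at-Risk case.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lsm}]
Let $\phi^{(k)}(Y)$ be the mean of $\phi$ applied to the empirical law of $k$ independent copies of $Y$. This mapping is monotone and translation invariant. Given the data from later times, the regression function at time $t$ is $F_t=\phi^{(k)}_t(L_{t+1}+\widehat V_{t+1})$. Write $\widehat V_t=P_{\calB_t}F_t+e_t$, with $e_t\in\calB_t$.

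\emph{Stability.} Let $x_{t,i}(s)\le1$ be the largest possible value of $\sum_{r>t}|L_{r,i}|$ given $S^i_t=s$. We claim that if $\Vert e_r\Vert_\infty\le1/T$ for all $r\ge t$, then
\[
\widehat V_t=c_t+\sum_iu_{t,i}(S^i_t)\quad\text{with}\quad|u_{t,i}|\le x_{t,i}+2(T-t)/T.
\]
Suppose that this holds at $t+1$, and put $f_i=(g_{t+1,i}+u_{t+1,i})(S^i_{t+1})$. Then
\begin{align}
|f_i|\le x_{t,i}(S^i_t)+2(T-t-1)/T\le3.\label{eq:f}
\end{align}
Let $F_t^{-i}=\phi^{(k)}_t(c_{t+1}+\sum_{j\ne i}f_j)$, which is independent of $S^i_t$. By monotonicity and translation invariance, $|F_t-F_t^{-i}|$ also obeys the bound \eqref{eq:f}. Independence of the contracts gives
\[
P_{\calB_t}F_t=\sum_i\E[F_t\mid S^i_t]-(n-1)\E F_t=\text{const}+\sum_i\E[F_t-F_t^{-i}\mid S^i_t].
\]
The components $\E[e_t\mid S^i_t]-\E e_t$ of $e_t$ are bounded by $2/T$. This proves the claim.

\emph{Sampling error.} Suppose that \eqref{eq:f} holds. Let $\psi$ be the vector of an orthonormal basis of $\calB_t$. Then
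\[
|\psi(s)|^2=1+\sum_i\Big(\frac1{\P(S^i_t=s_i)}-1\Big)\le N:=\frac n{p_{\min}}.
\]
The empirical Gram matrix differs from the identity by at most $N^2/M$ in mean squared Frobenius norm. So its inverse has norm at most $2$, except with probability $4N^2/M$.

A response $y$ lies in an interval of length $6n$, so $\E(y-P_{\calB_t}F_t)^2\le\Var y\le9n^2$. The sample average $\zeta$ of $\psi\cdot(y-P_{\calB_t}F_t)$ is centred, with $\E|\zeta|^2\le9n^2N/M$. When the inverse is bounded as above, $\Vert e_t\Vert_\infty\le2\sqrt N|\zeta|$. Thus
\[
\P(\Vert e_t\Vert_\infty>1/T)\le(4+36n^2T^2)N^2/M\le\delta/T.
\]
With probability at least $1-\delta$ we therefore have $\Vert e_t\Vert_\infty\le1/T$ for all $t$. Fix such data.

\emph{Inner simulation.} Condition on $S_t$. Let $Y=\sum_i(f_i-\E_tf_i)$, and let $\widehat\sigma_{t+1}^2\le9n$ be its variance. Lemma \ref{lem:one}, rescaled and with $W=1$, gives $|\phi(Y)-\phi(\widehat\sigma_{t+1}Z)|\le C$. We show that also $|\phi^{(k)}(Y)-\phi(Y)|\le C$.

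Since $\dist$ is the $L^1$ distance between distribution functions, the expected distance from the empirical law to the law of $Y$ is at most $3n/\sqrt k\le3$. This settles the Lipschitz type. The empirical quantile is distributed as $q_U(Y)$, where $U$ is a uniform order statistic with $\E(U-\alpha)^2\le C/k$. If $U\in[\alpha/2,(1+\alpha)/2]$, then Lemma \ref{lem:one} with $\beta=0$ gives $|q_U(Y)-q_\alpha(Y)|\le C+C\sqrt n|U-\alpha|$. Otherwise, which has probability at most $C/k$, the difference is at most $6n$. Its mean is thus at most $C$, and \eqref{eq:Psi} settles Value-at-Risk.

\emph{Accumulation.} Put $s_t=\Vert\widehat\sigma_t\Vert_2$. By \eqref{eq:sqrt}, $\Vert\widehat\sigma_t-s_t\Vert_2\le3$. So both $F_t$ and $\phi_t(L_{t+1}+\widehat V_{t+1})$ are within $C$, in $L^2$, of
\[
\E_t[L_{t+1}+\widehat V_{t+1}]+\phi(s_{t+1}Z).
\]
This variable belongs to $\calB_t$, so $\widehat V_t$ is also within $C$ of it. That proves the second assertion.

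It also shows that $D_t=\widehat V_t-\E_t[L_{t+1}+\widehat V_{t+1}]$ satisfies $\Vert D_t-\phi(s_{t+1}Z)\Vert_2\le C$. Hence $D=\sum_{t<T}D_t$ has standard deviation at most $CT$. Now
\[
\sum_{r\le t}L_r+\widehat V_t+\sum_{r<t}D_r=\E_t[X+D],
\]
and the increment of this martingale at time $t$ has norm $s_t$. Therefore
\[
\sum_t|s_t-\bar\sigma_t|\le\sum_t\Vert\E_tD-\E_{t-1}D\Vert_2\le\sqrt{T\Var D}\le CT^{3/2}.
\]
Since $\widehat V_0=\E X+\E D$, \eqref{eq:lipsigma} gives $|\widehat V_0-G_0|\le CT^{3/2}$. Theorem \ref{thm:main} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
By \cite{BK}, there is $\epsilon_0>0$ such that it is NP-hard to compute the size of a maximum cut to within $\epsilon_0\nu$ in graphs with $\nu$ vertices and degrees at most three.

\emph{The reduction.} Let $\chi$ be a law-invariant, translation-invariant and positively homogeneous mapping. Suppose that a Bernoulli$(1/2)$ variable has $\chi$-value $1/2+\mu$ with $0<\mu\le1/2$. Suppose also that, for independent Bernoulli$(\pi)$ variables $I$ and $I'$,
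\[
\Gamma:=2\chi(I)-\chi(I+I')\in(0,2].
\]
Given a graph, take one contract per vertex, and let $J$ be an odd integer. First, each contract in turn tosses a fair coin in each of $J$ consecutive periods. It keeps the running count, and finally stores the majority outcome as a bit $x_i$. Then, for each edge and each $a\in\{0,1\}$, there is one period in which every endpoint with $x_i=a$ pays an independent copy of $I/8$. This is a finite portfolio with $T\le(J+3)\nu$.

Run the recursion with $\chi$. In an edge period the continuation value depends only on the bits, so these periods together have the value
\[
\tfrac18\big(m\,\chi(I+I')+\Gamma\operatorname{cut}(x)\big),
\]
where $m$ is the number of edges. In a coin period, $\chi$ returns the larger of the two averages of the continuation values with weights $1/2\pm\mu$. The time zero value is therefore the best expectation of the last display when each coin may be given, adaptively, the bias $\mu$ in either direction.

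This expectation cannot exceed the value at a maximum cut. If all coins are biased towards a fixed maximum cut, each bit is wrong with probability at most $e^{-2\mu^2J}$, by Hoeffding's inequality. Each wrong bit loses at most three edges. Choose $J$ with $3e^{-2\mu^2J}\le\epsilon_0/2$. Knowing the value to within $cT$ then determines the maximum cut to within $\epsilon_0\nu$, provided that $c\le\epsilon_0\Gamma/(16(J+3))$.

Note that in this recursion $\chi$ is only applied to variables whose range has length less than one. In an edge period the length is at most $1/4$. In a coin period it is at most $3\Gamma/8$, because changing one coin changes at most one bit.

\emph{Part (ii).} Take $\chi=\phi^{\ES}_\alpha$ and $\pi=1-\alpha$. Then $\mu=(1-\beta)/2$ and $\chi(I)=1-\beta+\beta\pi$. Since $\ES_\alpha(I+I')=1+\pi$, we have $\chi(I+I')\le(1-\beta)(1+\pi)+2\beta\pi$. Hence $\Gamma\ge(1-\beta)\alpha>0$.

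\emph{Part (i).} Let $\ell=3(2T)^{2A}$. For every period, add $2\ell$ new contracts that each pay a Bernoulli$(u)$ amount in that period only. Let $B$ be their total. For $u\in[1/3,2/3]$ we have $\Var B\ge4\ell/9$, so the portfolio is $A$-diversified. We choose $u$ so that
\[
\alpha':=\frac{\alpha-\P(B<\ell)}{\P(B=\ell)}\in\Big(\frac12,\frac34\Big).
\]
To do so, consider the polynomial $h(u)=\P(B<\ell)+\frac58\P(B=\ell)$. For large graphs, $h(1/3)>\alpha>h(2/3)$. On this interval $|h'|\le2\ell$ and $\P(B=\ell)\ge9^{-\ell}$. So $O(\ell)$ bisection steps find a rational $u$ with $|h(u)-\alpha|<\P(B=\ell)/8$, as required.

If $Y$ is independent of $B$ and takes values in $[0,1)$, then $q_\alpha(B+Y)=\ell+q$ with $q=q_{\alpha'}(Y)$. Splitting according to $B<\ell$, $B=\ell$ and $B>\ell$ gives $\phi^{\VaR}_\alpha(B+Y)=\phi^{\VaR}_\alpha(B)+\chi(Y)$, where
\[
\chi(Y)=q-\beta\,\P(B<\ell)(q-\E Y)-\beta\,\P(B=\ell)\,\E(q-Y)^+.
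\]
By translation invariance, the identity holds whenever the range of $Y$ has length less than one. As the graph grows, $\P(B=\ell)\to0$ and $\P(B<\ell)\to\alpha$. With $\pi=1/2$, both $I$ and $I+I'$ have $\alpha'$-quantile $1$. Hence $\mu\to(1-\alpha\beta)/2$ and $\Gamma\to1-\alpha\beta>0$, and $J$ and $c$ can be fixed in terms of $\alpha$ and $\beta$.

By backward induction, $V_0$ equals $T\phi^{\VaR}_\alpha(B)$ plus the $\chi$-value of the vertex contracts. The instance and all constants in the reduction are computable in polynomial time. Graphs of bounded size are solved directly.
\end{proof}

For the last proof we need a multilevel estimate. We write $C_\gamma$ for constants that may also depend on $\gamma$, and error means root mean-squared error.

\begin{lemma}\label{lem:ml}
Let $f$ and $g$ be functions of a random element that can be sampled, with $g$ known. Let $f^0=0,f^1,\dots,f^J$ be randomized estimators with $\Vert f^l-f\Vert_2\le a2^{-l}$, where $f^l$ has expected cost at most $c2^{(2+\gamma)l}$. Let $\epsilon\le a2^{-J}$. Then $\E f^J$ can be estimated with error $\epsilon$. So can the function $x\mapsto\E[(g+f^J-x)^+-(g-x)^+]$, in supremum norm, by a step function. This takes at most $C_\gamma(a/\epsilon)^22^{\gamma J/2}$ samples. The calls to the estimators cost at most $C_\gamma c(a/\epsilon)^22^{\gamma J}$, and nothing if $J=0$.
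\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:ml}]
Put $D_l=f^l-f^{l-1}$, so that $\Vert D_l\Vert_2\le3a2^{-l}$. Let $\Theta_l$ be uniform between $g+f^{l-1}$ and $g+f^l$. The two targets equal $\sum_{l=1}^J\E D_l$ and $\sum_{l=1}^J\E[D_l\I\{\Theta_l>x\}]$. Estimate term $l$ by an average over $N_l$ independent samples. Symmetrize, order the samples by $\Theta_l$, and apply Doob's inequality to the random signs. This shows that the error, in supremum norm over $x$, is at most $4\Vert D_l\Vert_2/\sqrt{N_l}$. With $N_l=\lceil C_\gamma(a/\epsilon)^24^{-l}2^{\gamma(J-l)/2}\rceil$, summing geometric series gives all the bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:es}]
\emph{Removing degenerate states.} By Theorem \ref{thm:main}, $|V_t-G_t|\le w/2$ with $w=CT\ge1$. Call a state at time $t<T$ bad if $\sigma_{t+1}<\sigma_*/2$, and good otherwise. Since $v_{t+1,i}\in[0,1]$, Chernoff's bound shows that $S_t$ is bad with probability at most $e^{-\sigma_*^2/4}$.

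Define $\widetilde V$ by the recursion \eqref{eq:rec}, except that $\widetilde V_t=G_t$ at bad states. By induction $|\widetilde V_t-V_t|\le w/2$. The Lipschitz property gives
\[
|\widetilde V_0-V_0|\le wTK^Te^{-\sigma_*^2/4}\le\varepsilon/2
\]
when $A$ is large. It remains to estimate $e_t=\widetilde V_t-G_t$. This is bounded by $w$, and it vanishes at bad states and at time $T$.

Fix a good state at time $t$, and write $\Delta=\Delta_{t+1}$ and $\sigma=\sigma_{t+1}$. By \eqref{eq:G},
\begin{gather*}
e_t=\phi_t(\Delta+\rho+e_{t+1})-\kappa\sigma,\\
\rho=\kappa\sum_{r>t+1}\big((\E_{t+1}\sigma_r^2)^{1/2}-(\E_t\sigma_r^2)^{1/2}\big).
\end{gather*}
Both $\Delta$ and $\rho$ are computable in polynomial time from the next state. Conditionally on the present state, \eqref{eq:sqrt} gives $\Vert\rho\Vert_2\le CT$.

\emph{Linearization.} We continue to condition on the good state. Put $z'=\ES_\alpha(Z)$ and
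\[
\omega_0=\frac{1-\beta\Phi(z')}{1-\alpha}\I\{\Delta>z\sigma\}+\beta\,\I\{\Delta<z'\sigma\}.
\]
By \eqref{eq:BE}, $|\E\omega_0-1|\le C/\sigma$. Let $\Q$ be the transition law with density $\omega_0/\E\omega_0$. It can be sampled by rejection, with at most $C$ trials on average. We claim that, for any $f$ and $f'$ bounded by $w$, which may involve additional randomness,
\begin{align}
\big|\phi(\Delta+\rho+f)-\phi(\Delta+\rho+f')-\E^{\Q}[f-f']\big|\le\theta\Vert f-f'\Vert_2,\label{eq:lin}
\end{align}
where $\theta=C(T/\sigma_*)^{1/4}$.

Let $Y$ and $Y'$ be the two arguments of $\phi$, with expected shortfalls $m$ and $m'$. Put $\tau=(T/\sigma_*)^{1/2}$, which is small when $A$ is large. Since $\Vert Y-\Delta\Vert_2\le CT$, we have $\P(|Y-\Delta|>\tau\sigma)\le C\tau$. Together with \eqref{eq:BE}, these bounds show that $|q_\alpha(Y)-z\sigma|$ and $|m-z'\sigma|$ are at most $C\tau\sigma$. The same holds for $Y'$. Consequently, outside an event of probability $C\tau$, both $Y-q_\alpha(Y)$ and $Y'-q_\alpha(Y')$ are nonzero with the sign of $\Delta-z\sigma$, and both $Y-m$ and $Y'-m'$ are nonzero with the sign of $\Delta-z'\sigma$.

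Recall that $(1-\alpha)m$ is the maximum of $\E[\zeta Y]$ over $0\le\zeta\le1$ with $\E\zeta=1-\alpha$, and that a maximizer is $1$ above the quantile and $0$ below it \cite{FS}. Hence $(1-\alpha)(m-m')=\E[\zeta(Y-Y')]$ for some convex combination $\zeta$ of the maximizers for $Y$ and $Y'$. Also,
\[
(m-Y)^+-(m'-Y')^+=\zeta'\,(m-m'-Y+Y')
\]
for some random $\zeta'\in[0,1]$. Outside the exceptional event, $\zeta=\I\{\Delta>z\sigma\}$, and we may take $\zeta'=\I\{\Delta<z'\sigma\}$. Thus $\phi(Y)-\phi(Y')=\E[\omega(f-f')]$, where
\[
\omega=\frac{1-\beta\E\zeta'}{1-\alpha}\,\zeta+\beta\zeta',\qquad\Vert\omega-\omega_0/\E\omega_0\Vert_2\le C\sqrt\tau.
\]
This proves \eqref{eq:lin}.

\emph{The estimators.} At good states put
\begin{align}
R_t=e_t-\E^{\Q}_te_{t+1}=\phi_t(\Delta+\rho+e_{t+1})-\kappa\sigma-\E^{\Q}_te_{t+1},\label{eq:R}
\end{align}
so that $|R_t|\le2w$. Then $e_t$ is the $\Q$-expectation of $R_t+R_{t+1}+\cdots$, summed up to but excluding the first bad time or $T$. Let $h=\lfloor\log_2(1/\theta)\rfloor$.

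We construct, by induction on $j$, estimators $e^j$ of $e$ that are bounded by $w$. At every time and state, $e^j$ will have error at most $w2^{-j}$ and expected cost at most $P_12^{(2+\gamma)j}$, for a polynomial $P_1$ chosen below. Start with $e^0=0$.

First we build estimators $R^l$ of $R$ with error at most $2w2^{-l}$, taking $R^0=0$. For $l\ge1$, replace $e_{t+1}$ in the last expression in \eqref{eq:R} by $e^{(l-h)^+}$. By \eqref{eq:lin}, this changes it by at most $w2^{-l}$. The new argument $Y$ of $\phi$ lies in a known interval $[-B,B]$, with $B$ polynomial in $n$ and $T$. With $\Pi(x)=\E(Y-x)^+$, we have
\begin{gather*}
m=\ES_\alpha(Y)=\min_{|x|\le B}\Big(x+\frac{\Pi(x)}{1-\alpha}\Big),\\
\phi(Y)=m-\beta\big(m+B-\Pi(-B)+\Pi(m)\big).
\end{gather*}
If an estimate of $\Pi$ is inserted, with $m$ clipped to $[-B,B]$, the error in $\phi(Y)$ is at most $C$ times the uniform error in $\Pi$. Apply Lemma \ref{lem:ml} with $g=\Delta+\rho$, $a=w$ and $\epsilon=w2^{-l}/C$, once under $\P$ for $\Pi$ and once under $\Q$ for the last term of \eqref{eq:R}. The remaining part $\E(g-x)^+$ of $\Pi$ is estimated as in the proof of that lemma, from $CB^24^l$ samples, with $\Theta$ uniform between $-B$ and $g$. This gives $R^l$ at expected cost at most
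\[
(C_\gamma2^{-\gamma h}P_1+P_0)\,2^{(2+\gamma)l}.
\]
Here $P_0$ is a polynomial, independent of $P_1$, that covers sampling, evaluating $g$ and sorting.

Next let $j\ge1$. Apply Lemma \ref{lem:ml} to the sum of the $R$'s along a $\Q$-path, estimated by the sum of the $R^l$'s. Take $a=2Tw$, $J=j+\lceil\log_2(4T)\rceil$ and $\epsilon=a2^{-J}$. The bias and the sampling error are each at most $w2^{-j}/2$. Clipping the result to $[-w,w]$ defines $e^j$. Its expected cost is at most
\[
C_\gamma T^4(2^{-\gamma h}P_1+P_0)\,2^{(2+\gamma)j}.
\]
Since $2^{-h}\le2\theta\le C(2T)^{(1-A)/4}$, we can choose $A=A(\alpha,\gamma)$ so that $2^h>8T$ and $C_\gamma T^42^{-\gamma h}\le1/2$. The first condition ensures that $e^j$ calls only estimators $e^i$ with $i<j$. The second closes the induction with $P_1=2C_\gamma T^4P_0$.

Finally, return $G_0+e^j_0$ for the least $j$ with $w2^{-j}\le\varepsilon/2$.
\end{proof}

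\end{document}
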